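\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{{\mathcal{A}^0}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{1\!\!1}
\newcommand{\Lip}{\operatorname{Lip}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Oracle property of the adaptive elastic-net quantile estimator with nearly as many relevant groups as observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The oracle property of the adaptive elastic-net group quantile estimator is known under conditions that force the number of groups to be $o(n^{1/2})$. We prove it when the maximal leverage of the relevant variables is $o((\log n)^{-14})$. For balanced designs this allows $s=o(n/(\log n)^{14})$ relevant groups. The result covers median regression with symmetric errors on an arbitrary well-conditioned fixed design, and every quantile index on sign-symmetric designs. It holds for most coefficient vectors in the sense of Gaussian measure, and for every coefficient vector if the ridge penalty is centred at a random point. The ridge penalty is what makes this possible. For coefficients of order one, its parameter should lie between $s^{1/2}(\log n)^7$ and $o(n^{1/2})$, and this interval is sharp up to the logarithm. Examples show that neither the symmetry nor the restriction to most coefficient vectors can be dropped.
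\end{abstract}

\section{Introduction}
\subsection{Motivation and state of the art}
The quantile method of \citet{KB78} needs no moment of the errors, which makes it attractive for selecting groups of explanatory variables from heavy-tailed data. \citet{C16} combined it with an adaptive group LASSO penalty. Following the least squares work of \citet{ZH05} and \citet{ZZ09}, \citet{C18} added a ridge penalty. The main result of that paper, its Theorem 3.2, is the oracle property: the relevant groups are found with probability tending to one, and every linear contrast of their estimators has the classical normal limit. The theorem is stated for $g=O(n^c)$ groups of size $p$, with $c<1$. However, it assumes that the Gram matrix has eigenvalues at least $m_0$ and that $(g/n)^{1/2}\max_i\|\X_i\|\to0$. Taking a trace gives $\max_i\|\X_i\|^2\ge m_0pg$, so these assumptions imply $g^2=o(n)$.

The other normality results that we know for quantile regression on general designs also stay below $n^{1/2}$. Write $d$ for the number of estimated nonzero coefficients. \citet{W89} and \citet{HS00} need $d^3=o(n)$ up to logarithms, and \citet{ZPH15} reach the same order for an adaptive LASSO in ultra-high dimension. After smoothing the loss, \citet{HPTZ23} need $d^{8/3}=o(n)$. Recently, \citet{AHW26} and \citet{CW26} passed $n^{1/2}$ in panel models. Their general results allow $o(n^{3/4})$ individual effects and give bias-corrected inference on a slope of fixed dimension. They use the order statistics within each individual, and hence the panel structure.

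More is known for smooth losses. \citet{P85} allows $(d\log n)^{3/2}=o(n)$, and \citet{M89} obtains an expansion when the maximal leverage $h_n$ satisfies $h_nn^{1/3}(\log n)^{2/3}\to0$. For $d$ proportional to $n$, \citet{LBE18} treat smooth strongly convex losses under conditions linking the design to the residuals, and \citet{BSZ22} treat Gaussian designs. For least squares, $h_n\to0$ suffices \citep{H73}. We ask whether the nonsmooth estimator of \citet{C18} can come close to this last condition.

\subsection{Contribution of this paper}
We prove the oracle property when $h_n(\log n)^{14}\to0$, where $h_n$ is computed from the relevant groups only. The number $s$ of relevant groups may thus be of order $n^c$ for every $c<1$. The loss is not smoothed, no bias is estimated, and the errors may be heteroscedastic. We also obtain a Bahadur representation simultaneously for all coefficients, and we allow signals of any order larger than $(\log n/n)^{1/2}$.

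Two hypotheses are added to those of \citet{C18}. The first is a symmetry, either of the errors or of the design. The second is that the coefficient vector is typical relative to the centre of the ridge penalty, which the user can ensure by drawing that centre at random. We show that the conclusion can fail for every $c>1/2$ if either hypothesis is removed. The tuning also has to change. For coefficients of order one, the condition $\lambda_{2n}=o(n^{(1-c)/2})$ of \citet{C18} can give a wrong limit when $c>1/2$, even for symmetric errors. The reason is that quantile scores are discrete, and their rounding effects accumulate over the groups. The ridge penalty shifts each estimating equation by a different amount, and this removes the rounding effects once $\lambda_{2n}$ is slightly larger than $s^{1/2}$.

Section \ref{s:model} gives the model and the assumptions. The theorems are stated in Section \ref{s:asym}, and Section \ref{s:tun} gives an explicit tuning. Section \ref{s:proofs} contains the proofs.

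\section{Model}\label{s:model}
We observe
\[
Y_i=\sum_{j=1}^gX_{i,j}^t\beta_j^0+\varepsilon_i=\X_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n,
\]
with $X_{i,j},\beta^0_j\in\R^p$. The group size $p$ and the quantile index $\tau\in(0,1)$ are fixed, and everything else may depend on $n$. Put $\A=\{j:\beta^0_j\ne0\}$, $s=|\A|\ge1$ and $d=ps$. With $\rho_\tau(z)=z(\tau-\ind_{z<0})$ and $G_n(\beta)=\sum_i\rho_\tau(Y_i-\X_i^t\beta)$, define
\begin{equation}\label{est}
\widehat\beta=\argmin_{\beta\in\R^{gp}}\Big\{G_n(\beta)+\lambda_{1n}\sum_{j=1}^g\|\widetilde\beta_j\|^{-\gamma}\|\beta_j\|+\lambda_{2n}\|\beta-\zeta\|^2\Big\},
\end{equation}
and $\widehat{\mathcal A}_n=\{j:\widehat\beta_j\ne0\}$. Here $\lambda_{2n}>0$, $\gamma>0$ and $\widetilde\beta$ is an initial estimator. An infinite weight forces $\beta_j=0$. For $\zeta=0$ this is the criterion of \citet{C18}. A random $\zeta$ adds a random linear term to it. Such terms are used for other purposes in privacy \citep{CMS11} and in selective inference \citep{WPH24}.

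We also need the ridge estimator of the true submodel,
\[
\check\beta=\argmin_{b\in\R^d}\Big\{\sum_{i=1}^n\rho_\tau(Y_i-\X_{i,\A}^tb)+\lambda_{2n}\|b-\zeta_\A\|^2\Big\}.
\]

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ is the order on symmetric matrices. A subscript $\A$ keeps the relevant groups. We write $a_n\ll b_n$ if $a_n/b_n\to0$, and $[z]_b=\max(-b,\min(z,b))$. Constants $C>0$ depend only on $p$, $\tau$ and the constants in the assumptions, and may change from line to line. Inequalities are asserted for large $n$. Set
\[
\Upsilon_n=\frac1n\sum_{i=1}^n\X_{i,\A}\X_{i,\A}^t,\qquad
h_n=\max_{i\le n}\X_{i,\A}^t(n\Upsilon_n)^{-1}\X_{i,\A}.
\]
One always has $h_n\ge d/n$. We call the design balanced if $h_n=O(s/n)$.

\subsection{Assumptions}
\begin{description}
\item[(B1)] The errors are independent and $\PP[\varepsilon_i<0]=\tau$. On a fixed interval $[-\delta_0,\delta_0]$, each $\varepsilon_i$ has a density $f_i$ with $0<\underline f\le f_i\le\overline f$, and the $f_i$ have a common Lipschitz constant.
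\item[(B2)] $m_0I\preceq\Upsilon_n\preceq M_0I$ for constants $0<m_0\le M_0$. Also $\max_jn^{-1}\sum_i\|X_{i,j}\|\le C$ and $\log g\le n$.
\item[(B3)] One of the following holds.\\
(a) The design is deterministic, $\tau=1/2$, and each $\varepsilon_i$ is symmetric about $0$.\\
(b) $\X_i=e_i\X_i^\circ$, where the $\X_i^\circ$ are deterministic and the $e_i$ are independent uniform signs, independent of the errors.
\item[(B4)] For some $\kappa_n\gg(\log n/n)^{1/2}$, one of the following holds, the Gaussian vector being independent of the errors and the design.\\
(a) $\zeta=0$, the set $\A$ is deterministic, and $\beta^0_\A\sim\cN(0,\kappa_n^2I_d)$.\\
(b) $\beta^0$ is deterministic, $\|\beta^0\|\ll\kappa_n$, and $\zeta\sim\cN(0,\kappa_n^2I_{gp})$.
\item[(B5)] There are deterministic $b_n\gg(\log n/n)^{1/2}$ and $0<\eta_n\le b_n/2$ such that, with probability tending to one, $\max_{j\le g}\|\widetilde\beta_j-\beta^0_j\|\le\eta_n$ and $\min_{j\in\A}\|\beta^0_j\|\ge b_n$.
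\end{description}
Assumption (B1) is weaker than (A1) of \citet{C18}. Under (B2), every design with bounded entries is balanced. In (B3)(b), $\tau$ is arbitrary and the errors may be skewed. By conditioning on the rows up to sign, this case covers independent centrally symmetric rows that are independent of the errors. An intercept is allowed only in (B3)(a). Assumption (B4)(a) gives a meaning to ``most coefficient vectors''; random coefficients are a common device in the study of ridge regression \citep{DW18}. In (B4)(b) the user chooses $\kappa_n$, so any upper bound on $\|\beta^0\|$ suffices. An initial estimator satisfying (B5) is given in Section \ref{s:tun}.

\section{Asymptotic properties}\label{s:asym}
Let $D_n=n^{-1}\sum_if_i(0)\X_{i,\A}\X_{i,\A}^t$. The condition on the ridge parameter is
\begin{equation}\label{T2}
(nh_n)^{1/2}(\log n)^7\le\lambda_{2n}\kappa_n\le n^{1/2}.
\end{equation}
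We begin with a linear expansion of $\check\beta$ and its groupwise convergence rate.

\begin{theorem}\label{th1}
Assume (B1)--(B4) and \eqref{T2}. For every deterministic set $\mathcal U_n$ of at most $n$ unit vectors of $\R^d$,
\begin{equation}\label{bah}
\max_{u\in\mathcal U_n}\Big|\sqrt n\,u^t(\check\beta-\beta^0_\A)-\frac{u^tD_n^{-1}}{\sqrt n}\Big(\sum_{i=1}^n\X_{i,\A}(\tau-\ind_{\varepsilon_i<0})-2\lambda_{2n}(\beta^0-\zeta)_\A\Big)\Big|\overset{\PP}{\longrightarrow}0.
\end{equation}
Moreover, $\max_{j\in\A}\|\check\beta_j-\beta^0_j\|\le C(\log n/n)^{1/2}$ with probability tending to one.
\end{theorem}

For selection we impose the following condition, in which $\gamma$ may depend on $n$:
\begin{equation}\label{T1}
n\eta_n^\gamma\ll\lambda_{1n}\ll\lambda_{2n}(ns)^{-1/2}(b_n/2)^\gamma .
\end{equation}
Given a deterministic unit vector $u=u_n\in\R^d$, consider the standardized contrast
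\[
T_n=\frac{\sqrt n\,u^t(\widehat\beta-\beta^0)_\A}{\{\tau(1-\tau)\,u^tD_n^{-1}\Upsilon_nD_n^{-1}u\}^{1/2}}.
\]
For identically distributed errors, the expression in braces is $\tau(1-\tau)f(0)^{-2}u^t\Upsilon_n^{-1}u$, as in \citet{C18}. Our main result is the following.

\begin{theorem}\label{th2}
Assume (B1)--(B5), \eqref{T2}, \eqref{T1} and $\lambda_{2n}\kappa_n\ll n^{1/2}$. Then:\\
(i) $\PP[\widehat{\mathcal A}_n=\A]\to1$.\\
(ii) $T_n\overset{\mathcal L}{\longrightarrow}\cN(0,1)$ for every sequence of unit vectors $u$.\\
(iii) Both statements hold conditionally on $\mathcal Z=(\beta^0,\zeta,\X_1,\dots,\X_n)$. That is, with $\Phi$ the standard normal distribution function,
\[
\PP[\widehat{\mathcal A}_n\ne\A\mid\mathcal Z]+\sup_z\big|\PP[T_n\le z\mid\mathcal Z]-\Phi(z)\big|\overset{\PP}{\longrightarrow}0.
\]
\end{theorem}

An admissible $\lambda_{2n}$ exists exactly when $h_n(\log n)^{14}\to0$. For balanced designs this means $s\ll n/(\log n)^{14}$. By (iii), the estimator with $\zeta=0$ has the oracle property for each fixed $\beta^0_\A$ outside a set of vanishing Gaussian measure, which may depend on $u$. Likewise, under (B3)(b), it has this property for all but a vanishing fraction of the $2^n$ sign patterns of the rows.

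The condition $\lambda_{2n}\kappa_n\ll n^{1/2}$ cannot be relaxed to $O(n^{1/2})$. Indeed, if $\lambda_{2n}\kappa_n=\sigma n^{1/2}$ with a fixed $\sigma\in(0,1]$, the last term of \eqref{bah} adds an independent normal variable whose variance stays away from zero. The next theorem treats the lower bound in \eqref{T2} and assumptions (B3) and (B4), in this order.

\begin{theorem}\label{th3}
Let $1/2<c<1$. Along a sequence $n\to\infty$ there are balanced deterministic designs satisfying (B2), with $p=1$ and $g=s\sim n^c$, for which the following holds. Let the errors be i.i.d.\ uniform on $[-\tau,1-\tau]$, let $u=s^{-1/2}(1,\dots,1)^t$, $\kappa_n\ge1$ and $0<\lambda_{2n}\kappa_n\ll n^{1/2}$. Suppose that $\lambda_{1n}=0$, or that (B5) and \eqref{T1} hold.\\
(i) If $\tau=1/2$, (B4) holds and $\lambda_{2n}\kappa_n\ll(nh_n)^{1/2}$, then $T_n\overset{\mathcal L}{\longrightarrow}\cN(0,2)$.\\
(ii) If $\tau<1/2$, (B4) holds and $\lambda_{2n}\kappa_n\gg(nh_n)^{1/2}$, then $T_n\overset{\PP}{\longrightarrow}+\infty$.\\
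(iii) If $\tau=1/2$, $\zeta=0$, $\beta^0=-\kappa_n(1,\dots,1)^t$ and $\lambda_{2n}\kappa_n\gg(nh_n)^{1/2}$, then $T_n\overset{\PP}{\longrightarrow}+\infty$.
\end{theorem}

The lower bound in \eqref{T2} is therefore optimal up to the logarithmic factor, whose exponent we have not tried to minimize.

\section{Choice of the tuning parameters}\label{s:tun}
Condition \eqref{T1} can be met if and only if $(b_n/2\eta_n)^\gamma\gg n^{3/2}s^{1/2}/\lambda_{2n}$. For example, suppose that $\lambda_{2n}\ge1$ and $b_n/\eta_n\ge n^a$ with $a>0$, which is the kind of separation assumed in (A5) of \citet{C18}. Then every fixed $\gamma>2/a$ works. This exponent is larger than the one used there. The initial estimator is arbitrary, so $g$ may exceed $n$ whenever (B5) can be verified. When the full design has small leverage, Theorem \ref{th1} supplies the initial estimator itself.

\begin{corollary}\label{cor}
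Assume (B1) and (B3). Suppose that (B2) holds with all $g$ groups in place of $\A$, and that the maximal leverage $\bar h_n$ of the full design satisfies $\bar h_n(\log n)^{14}\to0$. Let $b_n\gg(\log n/n)^{1/2}$. Draw $\zeta\sim\cN(0,n^4I)$ independently of the data, and take
\[
\lambda_{2n}=n^{-3/2}\bar h_n^{1/2}(\log n)^7,\qquad\gamma=\log n,\qquad\lambda_{1n}=(b_n^2\log n/n)^{\gamma/4}.
\]
Let $\widetilde\beta$ minimize $G_n(\beta)+\lambda_{2n}\|\beta-\zeta\|^2$. Then the conclusions of Theorem \ref{th2} hold for every deterministic $\beta^0$ with $\|\beta^0\|\le n$ and $\min_{j\in\A}\|\beta^0_j\|\ge b_n$.
\end{corollary}

Under (B4)(a), $\PP[\min_{j\in\A}\|\beta^0_j\|<b]\le Cs(b/\kappa_n)^p$. So for $\kappa_n=1$ and $p\ge2$, the signal condition in (B5) can be met in the whole range $s\ll n/(\log n)^{14}$.

\section{Proofs}\label{s:proofs}
We use three known inequalities.

\begin{theorem}\label{known}
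(a) \citep[Theorem 1.4]{T12} Let $A_i$ be independent centred symmetric $d\times d$ matrices with $\|A_i\|\le b$ and $\|\sum_i\E A_i^2\|\le v$. Then $\PP[\|\sum_iA_i\|\ge t]\le2d\exp\{-t^2/(2v+2bt/3)\}$.\\
(b) \citep[Theorem 5.5]{BLM13} If $W$ is a standard Gaussian vector and $H$ is $L$-Lipschitz, then $\E\exp\{H(W)-\E H(W)\}\le\exp(L^2/2)$.\\
(c) \citep[Theorem 6.7]{BLM13} Let $Z$ be a function of independent variables and $Z_i$ its infimum over the $i$th variable. If $\sum_i(Z-Z_i)^2\le v$, then $\PP[Z-\E Z>t]\le\exp(-t^2/2v)$.
\end{theorem}

The proof of Theorem \ref{th1} discards, in successive rounds, the observations whose residual sign is already determined. This resembles the preprocessing algorithm of \citet{PK97}. We place the cut-offs so that the retained observations form an independent random subsample. Once it is small enough, the ridge term supplies a standard normal perturbation to each remaining score, and these scores can be replaced by smooth ones without changing the law of the estimator. The estimator then becomes an odd Lipschitz function of a concentrated symmetric vector.

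The replacement rests on the following lemma. It extends to regression the inversion argument for monotone location estimators \citep{H64}.

\begin{lemma}\label{l:rep}
Let $\Lambda:\R^d\to\R$ be strongly convex and $x_1,\dots,x_m\in\R^d$. Let $\psi_1,\dots,\psi_m$ be independent random functions on $\R$ with bounded, nonincreasing, right-continuous paths. The law of the minimizer of $\Lambda(\theta)-\sum_i\int_0^{x_i^t\theta}\psi_i(t)\,dt$ depends on the $\psi_i$ only through the laws of the single variables $\psi_i(t)$, $t\in\R$.
\end{lemma}

\begin{proof}
We may change one function at a time, conditioning on the others and absorbing them into $\Lambda$. So let $m=1$ and drop the index. Let $\vartheta(\alpha)$ minimize $\Lambda(\theta)-\alpha x^t\theta$. This deterministic curve is continuous, and $t(\alpha)=x^t\vartheta(\alpha)$ is nondecreasing. Hence $\alpha-\psi(t(\alpha))$ is increasing and right-continuous, and $\hat\alpha=\min\{\alpha:\psi(t(\alpha))\le\alpha\}$ exists. Letting $\alpha\uparrow\hat\alpha$ gives $\psi(t(\hat\alpha))\le\hat\alpha\le\psi(t(\hat\alpha)-)$. This is the subgradient condition for $\vartheta(\hat\alpha)$ to be the minimizer. Finally, $\PP[\hat\alpha\le\alpha]=\PP[\psi(t(\alpha))\le\alpha]$.
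\end{proof}

From now on, $\ell=\log n$, $\tau_+=\tau$, $\tau_-=1-\tau$ and $\tau_0=\min(\tau,1-\tau)/3$. The index $e$ ranges over $\pm1$. For $\pi=(\pi_+,\pi_-)\in[0,1]^2$, define a mixture of point masses and its mean by
\[
P_\pi=\frac12\sum_e\{(1-\pi_e)\delta_{\{\tau_e\}}+\pi_e\delta_{\{\tau_e-1\}}\},\qquad\mu(\pi)=\frac{1-\pi_+-\pi_-}2 .
\]
With $\pi^*_e=1-\pi_{-e}$, the law $P_{\pi^*}$ is the reflection of $P_\pi$ about $0$. Put
\[
M_\pi(z)=\int\Phi(z-a)P_\pi(da),\qquad J(w,\pi)=M_\pi^{-1}(\Phi(w)).
\]
For standard normal $w$, the variable $J(w,\pi)$ has law $P_\pi*\cN(0,1)$.

\begin{lemma}\label{l:J}
The function $J$ is nonincreasing in each $\pi_e$, and satisfies $|J(w,\pi)-w|\le1$ and $J(-w,\pi^*)=-J(w,\pi)$. On $\R\times[\tau_0,1-\tau_0]^2$ it is $C$-Lipschitz, and $-\sum_e\partial_{\pi_e}J\ge C^{-1}/(1+|w|)$.
\end{lemma}

\begin{proof}
Let $\varphi=\Phi'$. The atoms lie in $[-1,1]$, which gives $|J-w|\le1$. The reflection property of $P_\pi$ gives the symmetry. Implicit differentiation yields
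\[
\partial_wJ=\frac{\varphi(w)}{M_\pi'(J)},\qquad-\partial_{\pi_e}J=\frac1{2M_\pi'(J)}\int_{\tau_e-1}^{\tau_e}\varphi(J-a)\,da .
\]
Let $\varphi^*$ be the largest value of $\varphi(J-a)$ over the atoms. For $\pi\in[\tau_0,1-\tau_0]^2$ we have $\tau_0\varphi^*/2\le M'_\pi(J)\le\varphi^*$. Each integral is at most $C\varphi^*$, because its interval has length one and its endpoints are atoms. The maximizing atom is an endpoint of one of the two intervals, and $|\partial_a\log\varphi(J-a)|\le|w|+2$. So that integral is at least $C^{-1}\varphi^*/(1+|w|)$.

It remains to bound $\partial_wJ$, and by symmetry we take $w\ge0$. For $z\ge-2$, the ratio of $1-\Phi(z)$ to $\varphi(z)/(3+z)$ lies between two positive constants. Since $J-a\ge w-2$,
\[
\varphi(w)\le C(3+w)(1-\Phi(w))=C(3+w)\int(1-\Phi(J-a))P_\pi(da)\le CM'_\pi(J).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:sm}
Let $(z_i)$ be at most $n$ vectors with $\sum_iz_iz_i^t\preceq2I$. Let $V\sim\cN(0,\Omega)$, with $0\prec\Omega\preceq CI$ and $z_i^t\Omega^{-1}z_i\le\ell^{-8}$ for all $i$. For $\pi=(\pi_i)$, let $a_i\sim P_{\pi_i}$ be independent and independent of $V$, and put $\xi=\sum_iz_i(a_i-\mu(\pi_i))+V$. Then, for every $L$-Lipschitz function $H$,\\
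(i) $|\E_\pi H(\xi)-\E_{\pi'}H(\xi)|\le CL\ell^{-3}\|\pi-\pi'\|$;\\
(ii) $\E_\pi\exp\{H(\xi)-\E_\pi H(\xi)\}\le\exp(CL^2)$.
\end{lemma}

\begin{proof}
By uniform approximation we may assume that $H$ is smooth. In an expectation over $V$, shifting $V$ by $\alpha z_i$ amounts to multiplying the integrand by
\[
\mathcal L_i(\alpha)=\exp\{\alpha z_i^t\Omega^{-1}V-\alpha^2z_i^t\Omega^{-1}z_i/2\}.
\]
Let $\Delta=\max_i\sup_{|\alpha|\le2}|\mathcal L_i(\alpha)-1|$ and $N=\max_i|z_i^t\Omega^{-1}V|$. Since $N$ is the largest modulus of at most $n$ centred normal variables with variance at most $\ell^{-8}$,
\[
\E N^4\le C\ell^{-14},\qquad\E\exp(8N)\le\{\E\exp(8\ell N)\}^{1/\ell}\le\{2n\exp(32\ell^{-6})\}^{1/\ell}\le C.
\]
As $\Delta\le C(N+\ell^{-8})\exp(2N)$, the Cauchy--Schwarz inequality gives $\E\Delta^2\le C\ell^{-7}$.

(i) Differentiating both the law of $a_i$ and its centring, we get
\begin{align*}
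\partial_{\pi_{i,e}}\E H(\xi)&=\tfrac12\E\big[H(\xi+(\tau_e-1-a_i)z_i)-H(\xi+(\tau_e-a_i)z_i)+z_i^t\nabla H(\xi)\big]\\
&=\tfrac12\int_{\tau_e-1}^{\tau_e}\E\big[z_i^t\nabla H(\xi)\{1-\mathcal L_i(\alpha-a_i)\}\big]\,d\alpha .
\end{align*}
The sum of the squares over $(i,e)$ is at most $\E[\Delta^2\sum_i(z_i^t\nabla H(\xi))^2]\le CL^2\ell^{-7}$.

(ii) Let $\bar H(a)=\E[H(\xi)\mid a]$. By the same change of measure, modifying $a_i$ changes $\bar H(a)$ by at most $2\E[|z_i^t\nabla H(\xi)|(1+\Delta)\mid a]$. For every $a$, the squares of these bounds sum to at most $8L^2\E(1+\Delta)^2\le CL^2$. Theorem \ref{known}(c), applied to $\pm\bar H$, gives Gaussian tails and hence $\E\exp(\bar H-\E\bar H)\le\exp(CL^2)$. Conditionally on $a$, Theorem \ref{known}(b) gives the same bound for $H(\xi)-\bar H(a)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
\emph{Step 1: normalization.} Under (B3)(a), multiply each pair $(\X_i,\varepsilon_i)$ by an independent uniform sign. Almost surely this changes neither $\check\beta$ nor the sum in \eqref{bah}, and the new errors are independent of the signs. So we may assume (B3)(b). The left side of \eqref{bah} and $\check\beta-\beta^0_\A$ depend on $(\beta^0,\zeta)$ only through $(\beta^0-\zeta)_\A$. Under (B4)(b), the law of this vector is within total variation distance $\|\beta^0\|/\kappa_n\to0$ of $\cN(0,\kappa_n^2I)$. So we may assume that it has exactly this law.

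Put $h=h_n$, $x_i=(n\Upsilon_n)^{-1/2}\X^\circ_{i,\A}$ and $\widehat\theta=(n\Upsilon_n)^{1/2}(\check\beta-\beta^0_\A)$. Then $\sum_ix_ix_i^t=I$ and $\|x_i\|^2\le h$. Because $\rho_\tau(z)=\rho_{1-\tau}(-z)$, the vector $\widehat\theta$ minimizes
\begin{equation}\label{crit}
-\sum_{i=1}^n\int_0^{x_i^t\theta}\psi_i(t)\,dt+\tfrac12\theta^tQ\theta-v^t\theta,\qquad\psi_i(t)=\tau_{e_i}-\ind_{e_i\varepsilon_i\le t},
\end{equation}
where $Q=2\lambda_{2n}(n\Upsilon_n)^{-1}$ and $v=-2\lambda_{2n}(n\Upsilon_n)^{-1/2}(\beta^0-\zeta)_\A\sim\cN(0,\Sigma)$. By (B2), (B4) and \eqref{T2},
\[
n^{-1}\le h\le\ell^{-14},\qquad C^{-1}h\ell^{14}I\preceq\Sigma\preceq CI,\qquad Q\succ0,\qquad\|Q\|\ll\ell^{-1/2}.
\]
Let $F_{i,e}$ be the distribution function of $e\varepsilon_i$, so that $F_{i,e}(0)=\tau_e$. We may write $\psi_i(t)=\tau_{e_i}-\ind_{U_i\le F_{i,e_i}(t)}$, with the pairs $(e_i,U_i)$ independent and uniform on $\{\pm1\}\times[0,1]$.

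Let $r_k=\ell^{-2k}$, and let $K$ be the largest integer with $r_K\ge h\ell^8$. Then
\[
3\le K\le\ell/(2\log\ell),\qquad r_K<h\ell^{10},\qquad\Sigma\succeq(K+2)r_KI.
\]
Write $v=v_1+\dots+v_{K+1}$ with independent centred Gaussian terms, independent of the pairs. The covariance is $\Sigma-(K+1)r_KI$ for $v_1$, $r_KI$ for $v_2,\dots,v_K$, and $2r_KI$ for $v_{K+1}$.

\medskip
\emph{Step 2: a deterministic recursion.} With $c_0=\tau_0/\overline f$, define
\[
q_{k,i,e}(t,z)=\int_0^{[z]_{c_0}}f_i\big([e(t+r_kw)]_{\delta_0}\big)\,dw+f_i(0)(z-[z]_{c_0}).
\]
Let $q_{k,i}$ be the pair $(q_{k,i,+},q_{k,i,-})$ and $\bar q_{k,i}$ its average. By (B1), $q_{k,i,e}$ is $C$-Lipschitz in $t$ and has slope in $[\underline f,\overline f]$ in $z$. It satisfies $q_{k,i,e}(-t,-z)=-q_{k,i,-e}(t,z)$, and
\begin{equation}\label{qF}
r_kq_{k,i,e}(t,z)=F_{i,e}(t+r_kz)-F_{i,e}(t)\quad\text{if }|z|\le c_0,\ |t|+r_k|z|\le\delta_0 .
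\end{equation}
Take nested sets $\{1,\dots,n\}=S_0\supset S_1\supset\dots\supset S_K$ and vectors $\xi_1,\dots,\xi_K\in\R^d$. Start from $\theta_0=0$ and $\pi_{0,i,e}=\tau_e$. Writing $t_{k,i}=x_i^t\theta_k$, define $y_k$, $\theta_k$ and $\pi_k$ for $1\le k\le K$ by
\begin{gather}
\sum_{i\in S_k}x_i\bar q_{k,i}(t_{k-1,i},x_i^ty_k)+r_kQy_k=r_{k-1}^{1/2}\xi_k,\qquad\theta_k=\theta_{k-1}+r_ky_k,\label{rec}\\
\pi_{k,i,e}=\tau_e+\Big[\sum_{l=1}^kq_{l,i,e}(t_{l-1,i},x_i^ty_l)\Big]_{\tau_0},\qquad i\in S_k.\label{pi}
\end{gather}
The left side of the equation for $y_k$ is the gradient of a strongly convex function, so $y_k$ exists and is unique. Note that $\pi_{k,i,e}\in[2\tau_0,1-2\tau_0]$.

Put $\Gamma=\sum_if_i(0)x_ix_i^t$. Call the sequence $S=(S_k)$ \emph{regular} if
\begin{equation}\label{reg}
\tfrac12r_kI\preceq\sum_{i\in S_k}x_ix_i^t\preceq2r_kI\quad(k\le K),\qquad\Big\|r_1^{-1}\sum_{i\in S_1}f_i(0)x_ix_i^t-\Gamma\Big\|\le\ell^{-2}.
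\end{equation}
For regular $S$ we add a last stage. Let $B=(2r_KI-\sum_{i\in S_K}x_ix_i^t)^{1/2}$ and $\xi_{K+1}=((w_i)_{i\in S_K},w')$, with $w_i\in\R$ and $w'\in\R^d$. Set
\[
\Psi_i(z)=\mu(\pi_{K,i})-J\big([w_i]_\ell,\ \pi_{K,i}+q_{K,i}(t_{K,i},[z]_{c_0})\big)+z-[z]_{c_0}.
\]
The second argument of $J$ lies in $[\tau_0,1-\tau_0]^2$. By Lemma \ref{l:J}, $\Psi_i$ has slope at least $1/(C\ell)$. We can therefore define $y_{K+1}$ and $\theta^*$ by
\begin{equation}\label{last}
\sum_{i\in S_K}x_i\Psi_i(x_i^ty_{K+1})+r_KQy_{K+1}=Bw',\qquad\theta^*=\theta_K+r_Ky_{K+1}.
\end{equation}

Fix a regular $S$ and regard all these quantities as functions of $\xi=(\xi_1,\dots,\xi_{K+1})$. The symmetries of $q$ and $J$ and the uniqueness of the solutions show, by induction, that $y_k$, $\theta_k$ and $\theta^*$ are odd, and that $\pi_{k,i}(-\xi)=\pi_{k,i}(\xi)^*$.

Let $\Lip$ denote the Lipschitz constant from the distance $\sum_k\|\xi_k-\xi_k'\|$ to the Euclidean distance. By \eqref{reg}, the matrix with rows $x_i^t$, $i\in S_k$, has norm at most $(2r_k)^{1/2}$. The left side of \eqref{rec} is strongly monotone in $y_k$ with modulus $r_k/C$, and $Cr_k$-Lipschitz in $\theta_{k-1}$. Hence
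\[
\Lip y_k\le C(\ell r_k^{-1/2}+\Lip\theta_{k-1}),\qquad\Lip\theta_k\le(1+Cr_k)\Lip\theta_{k-1}+Cr_{k-1}^{1/2}.
\]
Since the $r_k$ decrease geometrically, we obtain, uniformly in $k\le K$,
\begin{equation}\label{lip}
\Lip\theta_k\le C,\qquad\Lip y_k\le C\ell r_k^{-1/2},\qquad\Lip\pi_k\le Cr_k^{1/2}\sum_{l\le k}\ell r_l^{-1/2}\le C\ell .
\end{equation}
In \eqref{last} the modulus is $r_K/(C\ell)$, the function $\Psi_i$ is $C$-Lipschitz in $(w_i,\pi_{K,i},t_{K,i})$, and $\|B\|\le(2r_K)^{1/2}$. Thus
\begin{equation}\label{lip2}
\Lip y_{K+1}\le C\ell r_K^{-1/2}(1+\Lip\pi_K+\Lip\theta_K)\le C\ell^2r_K^{-1/2}.
\end{equation}

\medskip
\emph{Step 3: running the recursion on the data.} Put $U_{0,i}=U_i$. Once stage $k-1$ is complete, set for $i\in S_{k-1}$
\[
U_{k,i}=\pi_{k-1,i,e_i}+\ell^2(U_{k-1,i}-\pi_{k-1,i,e_i}),\qquad S_k=\{i\in S_{k-1}:0\le U_{k,i}\le1\}.
\]
For $i\in S_{k-1}\setminus S_k$ let $a_i=\tau_{e_i}-\ind_{U_{k,i}<0}$, and put
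\begin{equation}\label{xi}
\xi_k=r_{k-1}^{-1/2}\Big(\sum_{i\in S_{k-1}\setminus S_k}x_i(a_i-\mu(\pi_{k-1,i}))+v_k\Big).
\end{equation}
Relations \eqref{rec} and \eqref{pi} then complete stage $k$. Finally, take the coordinates of $\xi_{K+1}$ to be standard normal and independent of everything else.

Let $\cF_k$ be generated by $S_1,\dots,S_k$, by $v_1,\dots,v_k$ and by $(e_i,U_i)_{i\notin S_k}$. If $U$ is uniform on $[0,1]$ and $b\in[0,1]$, then $b+\ell^2(U-b)$ falls in $[0,1]$ with probability $\ell^{-2}$, whatever $b$ is. Given that it falls inside, it is uniform. Given that it falls outside, it is negative with probability $b$. Induction on $k$ now gives three facts.
\begin{itemize}
\item Given $\cF_{k-1}$, each index of $S_{k-1}$ is kept in $S_k$ independently with probability $\ell^{-2}$.
\item Given $\cF_{k-1}$ and $S_k$, the $a_i$ in \eqref{xi} are independent with laws $P_{\pi_{k-1,i}}$, and independent of $v_k$.
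\item Given $\cF_k$, the pairs $(e_i,U_{k,i})$, $i\in S_k$, are independent and uniform on $\{\pm1\}\times[0,1]$, and independent of $v_{k+1},\dots,v_{K+1}$.
\end{itemize}
By the first fact, $S_k$ contains each index independently with probability $r_k$. Apply Theorem \ref{known}(a) to $(\ind_{i\in S_k}-r_k)x_ix_i^t$, with and without the weights $f_i(0)$. The summands have norm at most $Ch$ and the variance parameter is at most $Chr_k$. With $t=r_k\ell^{-2}$ and $r_k\ge h\ell^8$, we find that $S$ is regular with probability at least $1-CKn\exp(-\ell^4/C)$.

The conditional law of $(S_{k+1},\dots,S_K)$ given $\cF_k$ depends only on $S_k$. So the second fact remains true when we condition on $\cF_{k-1}$ and the whole sequence $S$.

\medskip
\emph{Step 4: concentration.} In this step we condition on a regular $S$. For $k\le K$, the law of $\xi_k$ given $\xi_1,\dots,\xi_{k-1}$ is that of Lemma \ref{l:sm}, with $z_i=r_{k-1}^{-1/2}x_i$, $V=r_{k-1}^{-1/2}v_k$ and $\pi=\pi_{k-1}$. The hypotheses follow from \eqref{reg}, $\operatorname{Cov}(v_k)\succeq r_KI$ and $h/r_K\le\ell^{-8}$. Replacing $\pi$ by $\pi^*$ reflects this law, so $\xi$ and $-\xi$ have the same law.

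We now use the usual martingale argument for dependent sequences, as in \citet{DGW04}. Let $H$ be a real function with $\Lip H\le L$, and let $H_k(\xi_1,\dots,\xi_k)$ be its integral against the successive conditional laws of $\xi_{k+1},\dots,\xi_{K+1}$. Then $\Lip H_K\le L$. For $k\le K$, Lemma \ref{l:sm}(i) and \eqref{lip} give
\[
\Lip H_{k-1}\le(1+C\ell^{-3}\Lip\pi_{k-1})\Lip H_k\le(1+C\ell^{-2})\Lip H_k.
\]
As $K\le\ell$, all these constants are at most $CL$. Lemma \ref{l:sm}(ii) applies to each martingale increment $H_k-H_{k-1}$, and Theorem \ref{known}(b) applies to $H-H_K$. Hence $\E\exp(H-\E H)\le\exp(CKL^2)$. If $H$ is odd, its mean is zero. Applying the bound to multiples of $H$ and using $K\le\ell/(2\log\ell)$, we get for odd $H$ and every $\epsilon>0$
\begin{equation}\label{conc}
\PP\big[|H(\xi)|>\epsilon\ell L\mid S\big]\le2\exp(-\epsilon^2\ell\log\ell/C).
\end{equation}
For fixed $\epsilon$ this is smaller than any power of $1/n$.

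By \eqref{lip} and \eqref{lip2}, $\Lip(x_i^ty_k)\le C\ell^{-3}$ for $k\le K$, and $\Lip(x_i^ty_{K+1})\le C\ell^{-2}$. Therefore the events
\begin{align*}
\mathcal E_1&=\{S\text{ is regular and }|x_i^ty_k|\le\ell^{-2}\text{ for all }i\le n,\ k\le K\},\\
\mathcal E_2&=\mathcal E_1\cap\Big\{\max_{i\le n}|x_i^ty_{K+1}|\le\ell^{-1},\ \max_{i\in S_K}|w_i|\le\ell\Big\}
\end{align*}
have probability tending to one. Note that $\mathcal E_1\in\cF_K$.

\medskip
\emph{Step 5: comparison of $\widehat\theta$ and $\theta^*$.} On $\mathcal E_1$ we have $|t_{k,i}|\le2\ell^{-4}$, and the sums in \eqref{pi} are at most $K\overline f\ell^{-2}\le\tau_0$ in modulus. So no truncation is active in \eqref{rec} or \eqref{pi}, and \eqref{qF} gives
\[
\pi_{k,i,e}-\pi_{k-1,i,e}=q_{k,i,e}(t_{k-1,i},x_i^ty_k)=r_k^{-1}\{F_{i,e}(t_{k,i})-F_{i,e}(t_{k-1,i})\}.
\]
Two identities follow by induction on $k$, the second by means of \eqref{rec} and \eqref{xi}:
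\begin{gather}
U_{k,i}-\pi_{k,i,e_i}=r_k^{-1}\{U_i-F_{i,e_i}(t_{k,i})\},\qquad i\in S_k,\label{id1}\\
\sum_{i\notin S_k}x_ia_i+\sum_{i\in S_k}x_i\mu(\pi_{k,i})+v_1+\dots+v_k=Q\theta_k.\label{id2}
\end{gather}
For $i\in S_K$, let $\Pi_{i,e}(t)$ be the projection of $\pi_{K,i,e}+r_K^{-1}\{F_{i,e}(t)-F_{i,e}(t_{K,i})\}$ onto $[0,1]$. By \eqref{id1} and the third fact of Step 3, given $\cF_K$ and on $\mathcal E_1$, the functions $\psi_i$, $i\in S_K$, are independent and $\psi_i(t)\sim P_{\Pi_i(t)}$.

Given $\cF_K$, the vector $v_{K+1}$ has the law of $\sum_{i\in S_K}x_i\chi_i+Bw'$, with independent standard normal $\chi_i$. Making this substitution in \eqref{crit} replaces $\psi_i$ by $\psi_i+\chi_i$ for $i\in S_K$, and $v$ by $v_1+\dots+v_K+Bw'$. For each $t$, the variable $\psi_i(t)+\chi_i$ has the same law as
\[
\psi^*_i(t)=J(w_i,\Pi_i(t)).
\]
The paths of $\psi_i^*$ are bounded, nonincreasing and right-continuous. Let $\theta^\sharp$ be the minimizer when $\psi_i+\chi_i$ is replaced by $\psi^*_i$ for $i\in S_K$. Lemma \ref{l:rep}, applied given $\cF_K$ and $w'$, shows that on $\mathcal E_1$ the vectors $\widehat\theta$ and $\theta^\sharp$ have the same conditional law given $\cF_K$.

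We claim that $\theta^\sharp=\theta^*$ on $\mathcal E_2$. Put $t_i^*=x_i^t\theta^*$. If $i\in S_{k-1}\setminus S_k$, then \eqref{id1} gives
\[
U_i-F_{i,e_i}(t_{k-1,i})=r_k(U_{k,i}-\pi_{k-1,i,e_i}).
\]
This number has the sign of $U_{k,i}$ and modulus at least $2\tau_0r_k$. On the other hand,
\[
|t^*_i-t_{k-1,i}|\le\ell^{-2}\sum_{l=k}^Kr_l+\ell^{-1}r_K\le2r_k/\ell .
\]
Since $f_i\le\overline f$, it follows that $\psi_i(t_i^*)=a_i$. If $i\in S_K$, then \eqref{qF} gives $\psi^*_i(t^*_i)=\mu(\pi_{K,i})-\Psi_i(x_i^ty_{K+1})$. Combining \eqref{last} with \eqref{id2}, we obtain
\[
\sum_{i\notin S_K}x_i\psi_i(t^*_i)+\sum_{i\in S_K}x_i\psi^*_i(t^*_i)+v_1+\dots+v_K+Bw'=Q\theta^*.
\]
So $0$ is a subgradient at $\theta^*$ of the strongly convex criterion defining $\theta^\sharp$, which proves the claim. Consequently, the total variation distance between the laws of $(\xi_1,\widehat\theta)$ and $(\xi_1,\theta^*)$ tends to zero. Here we put $\theta^*=0$ when $S$ is not regular.

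\medskip
\emph{Step 6: linearization.} Let $S$ be regular. For $k=1$, equation \eqref{rec} reads
\[
\xi_1=\sum_{i\in S_1}x_i\bar q_{1,i}(0,x_i^t\theta_1/r_1)+Q\theta_1.
\]
By (B1), the function $z\mapsto\bar q_{1,i}(0,z)-f_i(0)z$ is $Cr_1$-Lipschitz. With \eqref{reg}, \eqref{lip} and $\Gamma\succeq\underline fI$, this gives $\Lip(\theta_1-(\Gamma+Q)^{-1}\xi_1)\le C\ell^{-2}$. Since $K\ge3$, we also have
\[
\Lip(\theta^*-\theta_1)\le C\ell\sum_{k=2}^Kr_k^{1/2}+C\ell^2r_K^{1/2}\le C/\ell .
\]
Thus $\theta^*-(\Gamma+Q)^{-1}\xi_1$ is odd and $(C/\ell)$-Lipschitz. Below, maxima are taken over any deterministic set of at most $n$ vectors $z$ of bounded norm. By \eqref{conc} and Step 5,
\[
\max_z|z^t(\widehat\theta-(\Gamma+Q)^{-1}\xi_1)|=o_\PP(1).
\]

Let $Z=\sum_ix_i\psi_i(0)$. We have $a_i=\psi_i(0)$ for $i\notin S_1$ and $\mu(\pi_{0,i})=0$, so
\[
Z+v-\xi_1=\sum_{i=1}^n\ind_{i\in S_1}x_i\psi_i(0)+(v-v_1).
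\]
In a direction $z$, the terms of the sum are independent, centred and bounded by $Ch^{1/2}$, with total variance at most $C\ell^{-2}$. The vector $v-v_1$ is Gaussian with covariance at most $\ell^{-2}I$. Bernstein's inequality and a union bound give $\max_z|z^t(Z+v-\xi_1)|=o_\PP(1)$. Hoeffding's inequality and Gaussian tails give
\begin{equation}\label{hoef}
\PP\big[\max_z|z^t(Z+v)|\le C\ell^{1/2}\big]\to1.
\end{equation}
The deterministic matrix $(\Gamma+Q)^{-1}-\Gamma^{-1}$ has norm $o(\ell^{-1/2})$. Altogether,
\[
\max_z|z^t(\widehat\theta-\Gamma^{-1}(Z+v))|=o_\PP(1).
\]
Take $z=\Upsilon_n^{-1/2}u$. Since $\Gamma=\Upsilon_n^{-1/2}D_n\Upsilon_n^{-1/2}$ and $\psi_i(0)=e_i(\tau-\ind_{\varepsilon_i<0})$ almost surely, this is \eqref{bah}. The groupwise rate follows from \eqref{hoef}, on taking for $\mathcal U_n$ the $d\le n$ coordinate vectors.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
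(i) We work on the event where the bounds in (B5) hold and $\max_j\|\zeta_j\|\le C\kappa_nn^{1/2}$. Its probability tends to one, since $\log g\le n$. Suppose that $\widehat\beta_j\ne0$ for some $j\notin\A$. The Karush--Kuhn--Tucker conditions for \eqref{est} provide numbers $\alpha_i\in[-1,1]$ such that
\[
\sum_i\alpha_iX_{i,j}+2\lambda_{2n}\zeta_j=\big(\lambda_{1n}\|\widetilde\beta_j\|^{-\gamma}\|\widehat\beta_j\|^{-1}+2\lambda_{2n}\big)\widehat\beta_j .
\]
Taking norms and using (B2) and \eqref{T2} gives $\lambda_{1n}\eta_n^{-\gamma}\le Cn$, which contradicts \eqref{T1}. So $\widehat{\mathcal A}_n\subset\A$.

It follows that $\widehat\beta_\A$ minimizes the criterion defining $\check\beta$ plus the adaptive penalty on $\A$. The former is $2\lambda_{2n}$-strongly convex. The latter is Lipschitz with constant $L=\lambda_{1n}s^{1/2}(b_n/2)^{-\gamma}$. Hence $\lambda_{2n}\|\widehat\beta_\A-\check\beta\|^2\le L\|\widehat\beta_\A-\check\beta\|$, and \eqref{T1} gives
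\begin{equation}\label{close}
\|\widehat\beta_\A-\check\beta\|\le L/\lambda_{2n}\ll n^{-1/2}.
\end{equation}
By Theorem \ref{th1}, $\max_{j\in\A}\|\widehat\beta_j-\beta^0_j\|\le C(\ell/n)^{1/2}<b_n$ with probability tending to one. This proves (i).

(ii) and (iii). The ridge term in \eqref{bah} is $O_\PP(\lambda_{2n}\kappa_nn^{-1/2})=o_\PP(1)$, and the denominator of $T_n$ is bounded away from zero. By \eqref{bah} and \eqref{close},
\[
T_n=\sum_ic_i(\tau-\ind_{\varepsilon_i<0})+R_n,\qquad R_n=o_\PP(1).
\]
Here the $c_i$ depend only on the design, $\tau(1-\tau)\sum_ic_i^2=1$ and $\max_i|c_i|\le Ch_n^{1/2}$. The errors are independent of $\mathcal Z$. For every $\epsilon>0$, the Berry--Esseen theorem therefore gives
\[
\sup_z\big|\PP[T_n\le z\mid\mathcal Z]-\Phi(z)\big|\le Ch_n^{1/2}+\epsilon+\PP[|R_n|>\epsilon\mid\mathcal Z].
\]
The last term and $\PP[\widehat{\mathcal A}_n\ne\A\mid\mathcal Z]$ have expectations tending to zero. This proves (iii), and hence (ii).
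\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
Let $m\to\infty$ through even integers, $s=\lfloor m^{c/(1-c)}\rfloor$ and $n=(s+1)m$. Then $s\sim n^c$ and $s/m\to\infty$. Split the sample into cells $0,1,\dots,s$ of size $m$. In cell $j\ge1$, let $\X_i$ be $s^{1/2}$ times the $j$th coordinate vector. In cell $0$, let $\X_i=(1,\dots,1)^t$. The matrix $n\Upsilon_n$ has eigenvalue $2sm$ in the direction $u$, and $sm$ on the orthogonal complement. So (B2) holds and $s/n\le h_n\le1/m$.

All groups are relevant. Either $\widehat\beta=\check\beta$ or the argument for \eqref{close} applies, so it suffices to study $\check\beta$. As in Step 1 above, we may write $\beta^0-\zeta=-\kappa_nW$, where $W$ is standard Gaussian in (i) and (ii), and $W_j=1$ in (iii). Put $t_j=s^{1/2}(\check\beta_j-\beta^0_j)$ and $t_0=s^{-1/2}\sum_{j\ge1}t_j$. Then
\[
T_n=\{2m/(\tau(1-\tau))\}^{1/2}t_0+o_\PP(1).
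\]
Let $\varsigma=2\lambda_{2n}\kappa_ns^{-1/2}\ll m^{1/2}$ and $\nu=2\lambda_{2n}/s\ll(m/s)^{1/2}$. The optimality conditions read
\begin{equation}\label{kkt}
N_j=\tau m+\varsigma W_j+s^{-1/2}(\tau m-N_0)-\nu t_j,\qquad j\ge1,
\end{equation}
where, for $j\ge0$, $N_j$ lies between the number of errors of cell $j$ that are $<t_j$ and the number that are $\le t_j$.

Denote by $\varepsilon_{j,(k)}$ the order statistics of cell $j$. Fix $z\in\R$, and let $k_j$ be the projection onto $[1,m]$ of $\lceil\tau m+\varsigma W_j+z(m/s)^{1/2}-\nu\rceil$. Because $\varsigma\ll m^{1/2}$, the projection changes $\E k_j$ by $O(\exp(-m))$, and with probability tending to one it changes none of the $k_j$. Suppose that this is so and that $\tau m-N_0\ge zm^{1/2}$. Then $t_j\ge\varepsilon_{j,(k_j)}$ for all $j\ge1$. This is clear if $t_j>1$, and follows from \eqref{kkt} otherwise. Hence, with probability tending to one,
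\begin{equation}\label{imp}
\tau m-N_0\ge zm^{1/2}\quad\Longrightarrow\quad m^{1/2}t_0\ge V(z):=(m/s)^{1/2}\sum_{j=1}^s\varepsilon_{j,(k_j)}.
\end{equation}
The summands are i.i.d. For fixed $k$, $\varepsilon_{j,(k)}$ has mean $k/(m+1)-\tau$ and variance at most $1/m$. Also $\operatorname{Var}k_j\le C(1+\varsigma^2)$. Thus
\[
\operatorname{Var}V(z)\le C,\qquad\E V(z)=\frac{(ms)^{1/2}}{m+1}(\E k_1-\tau m-\tau).
\]

In (ii) and (iii) we have $\varsigma\to\infty$. In (ii), $\varsigma W_1$ modulo one tends to the uniform law, so $\E k_1-\tau m-\tau\to1/2-\tau>0$. In (iii) this quantity tends to $+\infty$. In both cases $V(z)\to+\infty$ in probability for every $z$. Take $z=-M$ with $M>0$. If the premise of \eqref{imp} fails, then
\[
m^{1/2}t_0\ge m^{1/2}\varepsilon_{0,(\lceil\tau m+M\sqrt m\rceil)}\overset{\mathcal L}{\longrightarrow}\cN(M,\tau(1-\tau)).
\]
As $M$ is arbitrary, $m^{1/2}t_0\to+\infty$ in probability. This proves (ii) and (iii).

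In (i) we have $\varsigma\to0$, $\tau m$ is an integer, and $\E\lceil\varsigma W_1\rceil=1/2$ by symmetry. For $z>0$ it follows that
\[
\E k_1-\tfrac m2-\tfrac12\ge\PP\big[-\tfrac z2(m/s)^{1/2}<\varsigma W_1\le0\big]-O(\exp(-m)).
\]
Therefore $\E V(z)\ge C^{-1}\min\{(s/m)^{1/2},z/\varsigma\}-o(1)\to\infty$. But the premise of \eqref{imp} also implies $t_0\le\varepsilon_{0,(m/2)}=O_\PP(m^{-1/2})$, so its probability tends to zero. The same argument with all signs reversed gives $N_0=m/2+o_\PP(m^{1/2})$. Thus $t_0$ lies between two order statistics of cell $0$ with ranks $m/2+o_\PP(m^{1/2})$. It follows that $m^{1/2}t_0$ converges in law to $\cN(0,1/4)$, which proves (i).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Assumption (B4)(b) holds with $\kappa_n=n^2$, and $\lambda_{2n}\kappa_n=(n\bar h_n)^{1/2}\ell^7\ll n^{1/2}$. The proof of Theorem \ref{th1} does not use that the groups in $\A$ are nonzero. Applied to all $g$ groups, it gives (B5) with $\eta_n=C(\ell/n)^{1/2}$. Removing columns does not increase leverages, so $h_n\le\bar h_n$ and \eqref{T2} holds. Since $b_n/\eta_n\to\infty$ and $\gamma=\log n$, both $\lambda_{1n}\eta_n^{-\gamma}$ and $(b_n/2)^\gamma/\lambda_{1n}$ grow faster than any power of $n$. As $\lambda_{2n}\ge n^{-2}$, condition \eqref{T1} holds, and Theorem \ref{th2} applies.
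\end{proof}

\end{document}
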